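# Inscribing Permutohulls in Uncertainty Sets: Sharp Bounds for Distortion Risk Measures

Claude

*Autonomous unpublished manuscript*

On $N$ equally likely data points in $\mathbb R^n$, a distortion risk measure corresponds to an uncertainty set called a permutohull. Bertsimas and Brown (2009) seek the largest permutohull inside a given polytope. We ask how far this object is from existing: by what factor must one inscribed permutohull be dilated about the sample mean to contain all the others? For every $N$, we compute the worst-case factor over all dimensions exactly. It is within $0.06$ of $1+\frac12\ln(N-1)$, and a rule based on sorting achieves it. In each fixed dimension $n\ge3$, the worst-case factor is asymptotic to $\frac14\ln N$, whereas within the centrally symmetric class it tends to $n$. If several permutohulls may be combined, the worst-case number needed for a factor $1+\epsilon$ is $N^{\Theta(\min\{n,1/\sqrt\epsilon\})}$, for $n\ge3$, large $N$, and $N^{-1/4}\le\epsilon\le1$. A lower bound of the same form holds for the size of linear and semidefinite formulations. As a by-product, we lower the exponent in the approximation of symmetric norms by maxima of ordered norms from $O(1/\epsilon)$ to the optimal $O(1/\sqrt\epsilon)$.

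*Subject classifications:* robust optimization; distortion risk measures; inner approximation; symmetric norms.

## 1. Introduction

A robust constraint, $\mathbf a'\mathbf x\ge b$ for all $\mathbf a\in\mathcal U$, is only as meaningful as the set $\mathcal U$. Bertsimas and Brown (2009) derive this set from a coherent risk measure and data $\mathcal A=\{\mathbf a_1,\dots,\mathbf a_N\}$. If the measure is also comonotonic and law invariant, that is, a *distortion risk measure*, they obtain a *permutohull*

$$\Pi_{\mathbf q}(\mathcal A)=\operatorname{conv}\Big\{\sum_i q_{\sigma(i)}\mathbf a_i:\sigma\in S_N\Big\},$$

where $\mathbf q$ is a probability vector. In their §4.5, they turn to finding the largest permutohull inside a given polytope. They solve this problem for the dilates of one centrally symmetric generator, fixed in advance, and leave the general case open.

Inscribed permutohulls are only partially ordered by inclusion, so there is a prior question. Is one of them even approximately the largest, and if not, how many are needed to stand in for the rest? Their union is the largest subset of $\mathcal U$ that comes from a law-invariant coherent risk measure. The answer therefore measures what a decision maker loses by insisting on comonotonicity.

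We prove the following for equally likely data points, with all dilations taken about the sample mean.

1. Some inscribed permutohull contains all the others after dilation by
$$C_N=\frac1N\sum_{j=1}^N\Big(\sqrt{j(N-j)}-\sqrt{(j-1)(N-j+1)}\Big)^2\le1+\tfrac12\ln(N-1).$$
This constant is exact whenever $n\ge\lceil\log_2N\rceil+1$. We also find the exact constant for the centrally symmetric class. By comparison, scaling any fixed symmetric generator can lose a factor $\sqrt{\lfloor N/2\rfloor}$.

2. Central symmetry determines whether low dimension keeps the factor bounded. In the symmetric class, the worst-case factor tends to $n$ as $N\to\infty$. In the full class, it has order $\log N$ already in the plane, and it is $(\frac14+o(1))\ln N$ for $3\le n=o(\log N)$.

3. For $n\ge3$, large $N$, and $N^{-1/4}\le\epsilon\le1$, a factor $1+\epsilon$ requires $N^{\Theta(\min\{n,1/\sqrt\epsilon\})}$ permutohulls in the worst case. Semidefinite formulations can improve only the constant in the exponent.

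The closest earlier work concerns symmetric norms, which are maxima of ordered norms, just as law-invariant coherent measures are maxima of distortion measures (Kusuoka 2001). Patton et al. (2023) approximate a symmetric norm on $\mathbb R^H$ by one ordered norm within a factor $O(\log H)$. Andoni et al. (2017) and Chakrabarty and Swamy (2019) reach a factor $1+\epsilon$ with polynomially many. The best count we know of is $(H/\epsilon)^{O(1/\epsilon)}$ (see Kesselheim et al. 2023, Lemma 2.11). We obtain the exact constant in the first result and the optimal order of the exponent in the second. The dependence on the dimension of the data has no counterpart in these results.

Section 2 fixes definitions. Section 3 computes the exact factor, §4 treats low dimension, and §5 treats several permutohulls. Section 6 lists what remains open.

**Notation.** We write $\mathbf e$ for the vector of ones, $\mathbf A=[\mathbf a_1,\dots,\mathbf a_N]$, and $h_Z$ for the support function of $Z$. The entries of $X\in\mathbb R^N$ in nonincreasing order are $X_{[1]},\dots,X_{[N]}$, and $X=X^+-X^-$ is its decomposition into positive and negative parts. The letters $c$ and $C$ denote positive absolute constants.

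## 2. Background on Permutohulls

**Assumption 2.1.** The $N\ge2$ data points are equally likely, may repeat, and have mean $\mathbf 0$. The set $\mathcal U$ is closed and convex and contains $\mathbf 0$.

All our lower bounds use polyhedra. Intersecting these with $\operatorname{conv}(\mathcal A)$ gives polytopes with the same inscribed permutohulls.

### 2.1. Profiles

A *profile* is a concave function $f$ on $\{0,\dots,N\}$ with $f(0)=f(N)=0$. Put $(\nabla f)_j=f(j)-f(j-1)$ and $Df(j)=2f(j)-f(j-1)-f(j+1)\ge0$. Define

$$\rho_f(X)=\sum_{j=1}^N(\nabla f)_jX_{[j]}=\sum_{j=1}^{N-1}f(j)\,(X_{[j]}-X_{[j+1]}).\tag{1}$$

This function is sublinear and is unchanged when a constant is added to $X$. Its value at the indicator of a $j$-element set is $f(j)$.

Let $P(f)$ be the polytope with support function $\mathbf x\mapsto\rho_f(\mathbf A'\mathbf x)$. By (1),

$$P(f+g)=P(f)+P(g),\qquad f\le g\ \Rightarrow\ P(f)\subseteq P(g),\qquad -P(f)=P(f(N-\cdot)).$$

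Call $f$ *admissible* if $f(N-1)\le1/N$. This says that $\mathbf q=\mathbf e/N+\nabla f$ is a probability vector. In that case $P(f)=\Pi_{\mathbf q}(\mathcal A)$, and the distortion risk measure is $-\mathbb E[X]+\rho_f(-X)$. The centrally symmetric class of Bertsimas and Brown corresponds to the *symmetric* profiles, those with $f(j)=f(N-j)$.

For admissible $f$,

$$0\le\rho_f(X)-\rho_f(X^+)\le\|X^-\|_1/N.\tag{2}$$

Indeed, one permutation sorts both $X^+$ and $-X^-$, so the difference equals $\rho_f(-X^-)$. By sublinearity this is at most $f(N-1)\|X^-\|_1$.

For $0<j<N$, let

$$\tau_j(i)=\min\Big\{\frac ij,\frac{N-i}{N-j}\Big\},\qquad w_j=\frac{j(N-j)}N,\qquad\xi_j=\ln\frac j{N-j},$$

and let $w_0=w_N=0$. The tent $\tau_j$ is a multiple of the profile of $\mathrm{CVaR}_{j/N}$. Since $D\tau_j$ equals $1/w_j$ at $j$ and vanishes elsewhere, every profile satisfies

$$f\ge f(j)\tau_j,\qquad f=\sum_{j=1}^{N-1}w_jDf(j)\,\tau_j,\qquad\rho_{\tau_j}(\nabla f)=f(j)/w_j.\tag{3}$$

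For symmetric profiles, (3) also holds with $\tau_j$ and $w_j$ replaced by

$$\tau_j^{\rm sym}(i)=\min\Big\{1,\frac{\min\{i,N-i\}}{\min\{j,N-j\}}\Big\},\qquad w_j^{\rm sym}=\tfrac12\min\{j,N-j\}.\tag{4}$$

### 2.2. Largest Permutohulls and Covers

A nonempty compact convex set of profiles is *solid* if it contains every profile lying below one of its members. The family

$$\mathcal F=\{f\text{ admissible}:P(f)\subseteq\mathcal U\}$$

is solid. Its *core* $\mathcal W=\bigcup_{f\in\mathcal F}P(f)$ is compact and convex.

**Definition 2.1.** Profiles $g_1,\dots,g_m\in\mathcal F$ form a *$\kappa$-cover* if $\mathcal W\subseteq\kappa\operatorname{conv}\bigcup_iP(g_i)$. If $m=1$, we call $g_1$ *$\kappa$-largest*. Let $\kappa(n,N)$ be the least $\kappa\ge1$ for which every instance with $N$ points in $\mathbb R^n$ has a $\kappa$-largest profile. Let $m(n,N,\kappa)$ be the least $m$ for which every such instance has a $\kappa$-cover of size $m$.

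The superscript "sym" means that only symmetric profiles are used throughout. All these quantities are nondecreasing in $n$. Using a cover amounts to imposing $m$ distortion risk constraints at once.

A law-invariant coherent measure $\mu$ also defines a solid family,

$$\mathcal F_\mu=\{f:\rho_f(-X)\le\mu(X)+\mathbb E[X]\text{ for all }X\}.$$

Taking $X$ to be a coordinate vector shows that its members are admissible. The representation theorem for coherent measures gives $\mu(X)+\mathbb E[X]=\max_{f\in\mathcal F_\mu}\rho_f(-X)$. Hence the uncertainty set of $\mu$ is its own core.

We will use Auerbach's lemma in the following form. Every nonempty compact $Z\subset\mathbb R^n$ contains points $\mathbf b_1,\dots,\mathbf b_r$, with $r\le n$, such that

$$Z\subseteq\sum_i[-\mathbf b_i,\mathbf b_i].\tag{5}$$

To see this, choose in $Z$ a basis of its span with largest absolute determinant, and apply Cramer's rule.

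## 3. The Exact Dilation Factor

The case $\mathcal F=\{0\}$ is trivial, and we exclude it when proving upper bounds. For a solid family $\mathcal F$ and $0<j<N$, put

$$\phi(j)=\max_{f\in\mathcal F}f(j)>0,\qquad p_j=\phi(j)\tau_j.$$

By (3), $p_j\in\mathcal F$. Comparing a family with such tents and their concave majorant follows the classical comparison of a symmetric space with its Lorentz and Marcinkiewicz spaces (Bennett and Sharpley 1988, Chapter 2). The next lemma determines the cost.

**Lemma 3.1.** *Let $\emptyset\ne J\subseteq\{1,\dots,N-1\}$, and let $g_J$ be the least profile with $g_J\ge\phi$ on $J$. Then $g_J\in\Gamma(J)\mathcal F$, where*

$$\Gamma(J)=1+\sum_{i<j\text{ consecutive in }J}\tanh\frac{\xi_j-\xi_i}4.$$

**Proof.** Write $g=g_J$. If $Dg(j)>0$, then $j\in J$ and $g(j)=\phi(j)$, because otherwise $g(j)$ could be lowered. By (3),

$$g=\sum_{j\in J}\frac{w_jDg(j)}{g(j)}\,p_j.$$

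It suffices to bound the sum of these coefficients by $\Gamma(J)$.

For any $u$ vanishing at $0$ and $N$, the arithmetic–geometric mean inequality gives the discrete Picone inequality

$$\sum_{j=1}^{N-1}u_j^2\frac{Dg(j)}{g(j)}=2\sum_{j=1}^{N-1}u_j^2-\sum_{j=1}^{N-2}\Big(u_j^2\frac{g(j+1)}{g(j)}+u_{j+1}^2\frac{g(j)}{g(j+1)}\Big)\le\|\nabla u\|_2^2.\tag{6}$$

Let $u$ interpolate $\sqrt{w_j}$ linearly between the points of $J\cup\{0,N\}$. For consecutive points $i<j$ of this set, put $\alpha=\sqrt{j(N-i)}$ and $\beta=\sqrt{i(N-j)}$. Then

$$\alpha^2-\beta^2=N(j-i),\qquad(\alpha-\beta)^2=N(\sqrt{w_j}-\sqrt{w_i})^2+(j-i)^2.$$

The interval from $i$ to $j$ therefore contributes

$$\frac{(\sqrt{w_j}-\sqrt{w_i})^2}{j-i}=\frac{\alpha-\beta}{\alpha+\beta}-\frac{j-i}N$$

to $\|\nabla u\|_2^2$. The first term on the right is $1$ on the two end intervals and $\tanh((\xi_j-\xi_i)/4)$ on the others. Summing gives $\|\nabla u\|_2^2=\Gamma(J)$. □

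In particular, $C_N=\|\nabla\sqrt w\|_2^2=\Gamma(\{1,\dots,N-1\})$. The numbers $y_j=(\xi_{j+1}-\xi_j)/4$ sum to $\frac12\ln(N-1)$ and satisfy $4y_j\le1/j+1/(N-j-1)$. From $y-y^3/3\le\tanh y\le y$ we get

$$0\le1+\tfrac12\ln(N-1)-C_N\le\zeta(3)/24<0.06.$$

With $H=\lfloor N/2\rfloor$, define likewise

$$C_N^{\rm sym}=\|\nabla\sqrt{w^{\rm sym}}\|_2^2=\sum_{j=1}^H(\sqrt j-\sqrt{j-1})^2\le1+\tfrac14\ln H.$$

This sum also occurs in the approximation of the Euclidean norm by an ordered norm (Barni et al. 2000).

**Theorem 3.1.** *We have $\kappa(n,N)\le C_N$ and $\kappa^{\rm sym}(n,N)\le C_N^{\rm sym}$. If $n\ge\lceil\log_2N\rceil+1$, both bounds are attained, with $\mathcal U$ a half-space.*

**Proof.** Let $g=g_J$ for $J=\{1,\dots,N-1\}$. It dominates every member of $\mathcal F$, and $g/C_N\in\mathcal F$ by Lemma 3.1. This proves the upper bound.

For the lower bound, let $\psi=\sqrt w$, which is a profile, and let $k=\lceil\log_2N\rceil$. Choose $k$ disjoint sets of indices, of sizes $1,2,\dots,2^{k-2}$ and $N-2^{k-1}$. Every $0<j<N$ is the size of a union of these sets. Let the first row of $\mathbf A$ be $\nabla\psi$, and let the next $k$ rows be the centered indicators of the sets. For each $j$, there is then a direction in which every $P(f)$ has support value $f(j)$.

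Let $\mathcal U$ be the half-space where the first coordinate is at most $\delta$. An admissible $f$ lies in $\mathcal F$ exactly when $\rho_f(\nabla\psi)\le\delta$. For small $\delta>0$, all the profiles $\delta\psi(j)\tau_j$ are admissible, and they lie in $\mathcal F$ by (3). A $\kappa$-largest $f$ must therefore satisfy $\kappa f\ge\delta\psi$. Hence

$$\kappa\delta\ge\kappa\rho_f(\nabla\psi)\ge\delta\rho_\psi(\nabla\psi)=\delta C_N.$$

In the symmetric class, $\phi$ and $g$ are symmetric. Both arguments apply after the substitution (4), with $u=\psi=\sqrt{w^{\rm sym}}$ in (6). □

**Corollary 3.1.** *For every law-invariant coherent measure $\mu$ on $N$ equally likely scenarios, some distortion risk measure $\nu$ satisfies*

$$\nu(X)+\mathbb E[X]\le\mu(X)+\mathbb E[X]\le C_N\big(\nu(X)+\mathbb E[X]\big)\quad\text{for all }X.$$

*The constant is best possible for every $N$.*

**Proof.** Apply Lemma 3.1 to $\mathcal F_\mu$. For sharpness, take the maximum of the distortion measures in the family $\mathcal F$ just constructed, and test with $-X$ equal to $\nabla\psi$ and to indicators. □

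**Remark 3.1.** Suppose that $\mathcal U=\{\mathbf a:\mathbf u_k'\mathbf a\le v_k,\ k=1,\dots,r\}$. Let $\ell_k(j)$ be the sum of the $j$ largest values $\mathbf u_k'\mathbf a_i$. Omitting terms with zero denominator,

$$\phi(j)=\min\Big\{1-\frac jN,\ \min_k\frac{v_kw_j}{\ell_k(j)}\Big\}.$$

Thus $\mathbf q=\mathbf e/N+\nabla g/C_N$ can be computed in $O(rN(n+\log N))$ operations.

**Remark 3.2.** No fixed generator performs comparably. For affinely independent data, $P(f)\subseteq P(g)$ is equivalent to $f\le g$. Scaling a fixed symmetric $f\ne0$ to fit in $\delta P(\tau_1^{\rm sym})$, with $\delta$ small, loses a factor at least $f(H)/f(1)$. In $\delta P(\tau_H^{\rm sym})$ it loses at least $Hf(1)/f(H)$. One of these is at least $\sqrt H$.

## 4. Dimension and Central Symmetry

The extremal instances above have dimension of order $\log N$. We now consider smaller dimensions.

### 4.1. The Centrally Symmetric Class

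**Theorem 4.1.** *We have $\kappa^{\rm sym}(n,N)\le n$. If $R\ge2$ is an integer and $N\ge2R^{n-1}$, then*

$$\kappa^{\rm sym}(n,N)\ge n\,\frac{\sqrt R-1}{\sqrt R+1}.$$

*Consequently, $\kappa^{\rm sym}(n,N)=\Theta(\min\{n,\log N\})$, and $\kappa^{\rm sym}(n,N)\to n$ for fixed $n$ as $N\to\infty$.*

**Proof.** Apply (5) to $\mathcal W$, and choose $f_i\in\mathcal F$ with $\mathbf b_i\in P(f_i)$. By symmetry, $[-\mathbf b_i,\mathbf b_i]\subseteq P(f_i)$. Thus $\mathcal W\subseteq P(\sum_if_i)$, and $\frac1n\sum_if_i$ is $n$-largest.

For the lower bound, put $j_k=R^{k-1}$ and $u_k=\sqrt{j_k/2}\,\tau_{j_k}^{\rm sym}$ for $k=1,\dots,n$. Then $\nabla u_k'\nabla u_l=R^{-|k-l|/2}$. The row sums of this matrix are at most $\Sigma=(\sqrt R+1)/(\sqrt R-1)$.

Let $\mathbf A$ have rows $\nabla u_k$, and let $\mathcal U=\{\mathbf a:\mathbf e'\mathbf a\le\delta\}$ with $\delta$ small. Since the rows are nonincreasing, $P(f)\subseteq\mathcal U$ means $\sum_k\nabla f'\nabla u_k\le\delta$. Hence $\delta u_k/\Sigma\in\mathcal F$. A $\kappa$-largest $f$ satisfies $\kappa\nabla f'\nabla u_k\ge\delta/\Sigma$ for each $k$, and summing gives $\kappa\ge n/\Sigma$.

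The consequences follow from Theorem 3.1 and monotonicity in $n$, by taking $R=4$ and $R\to\infty$, respectively. □

### 4.2. The Full Class

Without symmetry, three dimensions can hold many unrelated loss distributions. We place each on its own extreme ray of a cone, so that a suitable direction sees only that distribution in its upper tail.

**Lemma 4.1.** *Let $\mathbf z^{b,t}$, for $1\le b\le B$ and $1\le t\le T$, be nonnegative vectors with at most $N$ entries in total and total sum $s>0$. Put $\eta=T^2s^2/N$. For $\omega\in\{1,\dots,T\}^B$, let $\mathbf z^\omega\in\mathbb R^N$ be the concatenation of the $\mathbf z^{b,\omega_b}$, sorted in nonincreasing order and padded with zeros.*

*Then there are $N$ data points in $\mathbb R^{3B}$, directions $\mathbf x_\omega$, and admissible profiles $f_\omega$ such that*

$$0\le h_{P(f)}(\mathbf x_\omega)-s\nabla f'\mathbf z^\omega\le\eta\quad\text{for all admissible }f,\tag{7}$$

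$$|h_{P(f_\omega)}(\mathbf x_\pi)-(\mathbf z^\omega)'\mathbf z^\pi|\le\eta\quad\text{for all }\omega,\pi.\tag{8}$$

**Proof.** For each entry $z$ of $\mathbf z^{b,t}$, take the point equal to $sz(1,t,t^2)$ in the $b$th factor of $(\mathbb R^3)^B$ and zero in the others. Put the remaining points at the origin. Centering the data afterward does not affect $\rho_f$.

Let the $b$th block of $\mathbf x_\omega$ be $(1-\omega_b^2,2\omega_b,-1)$. Its value at the point above is $sz(1-(t-\omega_b)^2)$. For the vector $X$ of these values, $X^+$ is a rearrangement of $s\mathbf z^\omega$, and $\|X^-\|_1\le T^2s^2$. Now (2) gives (7).

Define $f_\omega$ by $s\nabla f_\omega=\mathbf z^\omega-\|\mathbf z^\omega\|_1\mathbf e/N$. It is admissible because $\|\mathbf z^\omega\|_1\le s$. Moreover, $s\nabla f_\omega'\mathbf z^\pi$ lies between $(\mathbf z^\omega)'\mathbf z^\pi-\eta$ and $(\mathbf z^\omega)'\mathbf z^\pi$. Together with (7), this gives (8). □

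For upper bounds, we group nearby CVaR levels. Partition $\{1,\dots,N-1\}$ into $d\le2\ln N+2$ nonempty *windows* according to $\lfloor\xi_j\rfloor$. By (3), every profile has a unique expansion $f=\sum_jc_jp_j$ with $c_j\ge0$. Let $\gamma_k(f)$ be the sum of the $c_j$ over window $k$. This is linear in $f$.

**Lemma 4.2.** *Let $\mathcal F\ne\{0\}$ be solid.*

*(a) If $f\in\mathcal F$, then $\gamma_k(f)\le e$ for every $k$.*

*(b) If profiles $f,g$ satisfy $\gamma_k(f)\le\gamma_k(g)$ for every $k$, then $f\le eg$.*

*(c) For each nonempty set $I$ of windows, some $f_I\in\mathcal F$ satisfies $\sum_{k\in I}\gamma_k(f)/\gamma_k(f_I)\le|I|$ for all $f\in\mathcal F$.*

**Proof.** We have

$$\phi(j)\ge\phi(i)\tau_i(j),\qquad\tau_j\ge\tau_j(i)\tau_i,\qquad\tau_i(j)\tau_j(i)=e^{-|\xi_i-\xi_j|}.\tag{9}$$

Thus $p_i\le ep_j$ whenever $i$ and $j$ share a window. Comparing expansions window by window gives (b). Also $f\ge\gamma_k(f)p_i/e$ for $i$ in window $k$, and evaluation at $i$ gives (a).

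For (c), we use the device behind Lozanovskii's factorization. Let $f_I$ maximize $\prod_{k\in I}\gamma_k$ over $\mathcal F$. The maximum is positive, and the stated inequality is its first-order optimality condition. □

**Theorem 4.2.** *For all $n$ and $N$,*

$$\kappa(n,N)\le\tfrac14\ln N+C\sqrt{n\ln N}.$$

*Moreover, $\kappa(3,N)\ge(\frac14-o(1))\ln N$. Hence $\kappa(n,N)/\ln N\to\frac14$ whenever $3\le n=o(\log N)$.*

**Proof.** *Upper bound.* The idea is to use Lemma 3.1 for at most one of each pair of levels $j$ and $N-j$, and to use (5) for the rest. Put

$$r(j)=\phi(j)/\phi(N-j),\qquad J=\{j:r(j)>e^2\}.$$

By (9), $\phi(j)\ge\phi(i)\tau_i(j)$ and $\phi(N-i)\ge\phi(N-j)\tau_j(i)$. Thus $r(j)\ge r(i)e^{-|\xi_i-\xi_j|}$. Since $r(N-j)=1/r(j)$ and $\xi_{N-j}=-\xi_j$, it follows that $|\xi_i+\xi_j|>4$ for all $i,j\in J$.

The set $\Lambda=\bigcup_{j\in J}[\xi_j-2,\xi_j+2]$ is therefore disjoint from $-\Lambda$, so its length is at most $\ln N+2$. Because $\tanh y\le\min\{y,1\}$, the number $\Gamma(J)$ is at most one quarter of this length. Lemma 3.1 gives

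$$g_J\in(\tfrac14\ln N+\tfrac12)\mathcal F,$$

where we take $g_J=0$ if $J$ is empty.

For $j\notin J$, we have $-P(p_j)\subseteq e^2P(p_{N-j})$. Apply (5) to $\bigcup_{j\notin J}P(p_j)$, with $\mathbf b_i\in P(p_{j_i})$. The profile $g_0=\sum_i(p_{j_i}+e^2p_{N-j_i})$ satisfies

$$g_0\in n(1+e^2)\mathcal F,\qquad P(p_j)\subseteq P(g_0)\quad(j\notin J).$$

Let $f^*$ be given by Lemma 4.2(c) for the set of all windows, and put $\lambda=\sqrt{nd}$. For $f\in\mathcal F$, call window $k$ exceptional if $\gamma_k(f)>\lambda\gamma_k(f^*)$. There are at most $d/\lambda$ such windows. Split the expansion of $f$ into three profiles.

- The terms with $j\in J$ sum to at most $g_J$. Indeed, their sum is at most $\phi$ on $J$ and is linear between consecutive points of $J\cup\{0,N\}$.
- The other terms in nonexceptional windows sum to at most $e\lambda f^*$, by Lemma 4.2(b).
- The remaining coefficients sum to at most $ed/\lambda$, by Lemma 4.2(a). The corresponding polytope lies in $(ed/\lambda)P(g_0)$.

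Thus $P(f)\subseteq P(G)$ for $G=g_J+e\lambda f^*+(ed/\lambda)g_0$. This profile does not depend on $f$, and it belongs to $(\frac14\ln N+C\sqrt{n\ln N})\mathcal F$.

*Lower bound.* Fix $0<\theta<1$. Put $T=\lfloor(1-\theta)\theta^{-1}\ln N\rfloor$, $j_1=1$, and $j_{t+1}=\lceil e^\theta j_t\rceil$. Then $j_T\le TN^{1-\theta}$. Let $\mathbf z^t$ consist of $j_t$ entries equal to $j_t^{-1/2}$, followed by zeros, and let $\mathbf z^0=\sum_{t=1}^T\mathbf z^t$. For $t\ge1$,

$$(\mathbf z^0)'\mathbf z^t\le\sum_{i\in\mathbb Z}e^{-\theta|i|/2}=\coth(\theta/4)=:\Sigma.$$

For large $N$, Lemma 4.1 applies to the nonzero entries of these $T+1$ vectors, with $B=1$. Here $s\le2T\sqrt{j_T}$, so $T\eta\to0$.

Let $\mathcal U=\{\mathbf a:\mathbf x_0'\mathbf a\le1\}$. By (8), $f_t/(\Sigma+\eta)\in\mathcal F$ for $t\ge1$. If $f$ is $\kappa$-largest, then (7) and (8) give

$$T\,\frac{1-\eta}{\Sigma+\eta}\le\kappa\sum_{t=1}^Th_{P(f)}(\mathbf x_t)\le\kappa\big(s\nabla f'\mathbf z^0+T\eta\big)\le\kappa(1+T\eta).$$

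Hence $\liminf\kappa(3,N)/\ln N\ge(1-\theta)\theta^{-1}\tanh(\theta/4)$. Let $\theta\to0$. □

### 4.3. Planar Data

On the line, averaging two profiles that reach the endpoints of $\mathcal W$ gives $\kappa(1,N)\le2$. In the plane, the factor is already unbounded.

**Proposition 4.1.** *If $K\ge1$ is an integer and $N\ge4\cdot16^K$, then $\kappa(2,N)\ge K/18$. Hence $\kappa(2,N)=\Theta(\log N)$.*

**Proof.** Let $\mathbf y=\sum_{l=1}^K2^{-l}\mathbf 1_{\{1,\dots,4^l\}}$. Before centering, the data consist of the points $(0,y_i)$ for $i\le4^K$, a cluster of $4^l$ copies of $(4^{-l},8^{-l})$ for each $l=1,\dots,K$, and copies of the origin.

Let $Y$ be the vector of second coordinates. The clusters contribute less than $1$ to its sum, and $\|Y\|_1\le2^{K+1}$. Put $\delta=2^{-K}$, and let $\mathcal U$ bound the centered second coordinate above by $\delta$. For $f\in\mathcal F$, sublinearity and (2) give

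$$\sum_l2^{-l}f(4^l)=\rho_f(\mathbf y)\le\rho_f(Y)+1/N\le\delta+1/N.$$

For $k=1,\dots,K$, let $X_k$ list the values of the uncentered data in direction $(2^{k+1},-4^k)$. On cluster $l$, the value is $2^k4^{-l}(2-2^{k-l})$, which is positive only for $l\ge k$. No other entry is positive, and $X_k^-\le4^kY$. Therefore

$$\sum_k\rho_f(X_k)\le\sum_k\Big(\sum_{l\ge k}2^{k+1}4^{-l}f(4^l)+\frac{4^k2^{K+1}}N\Big)\le4\delta+\frac{4\cdot8^K}N\le5\delta.$$

Now put $f_k=\frac13\delta2^k\tau_{4^k}$, which is admissible. The value $\rho_{\tau_j}(X)$ is the largest difference between the mean of $j$ entries of $X$ and the mean of the others. The $4^k$ largest entries of $Y$ sum to at most $3\cdot2^k$, so $f_k\in\mathcal F$. Choosing cluster $k$ as the $4^k$ entries gives

$$\rho_{f_k}(X_k)\ge\frac{\delta2^k}3\Big(2^{-k}-\frac{K2^{k+1}}{N-4^k}\Big)\ge\frac{5\delta}{18}.$$

Summing over $k$, a $\kappa$-largest profile requires $5\delta\kappa\ge5\delta K/18$. □

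## 5. Covers by Several Permutohulls

We now fix the factor and count permutohulls. We also compare them with *semidefinite formulations of size $r$*, meaning projections of sets defined by one linear matrix inequality of order $r$. These include linear formulations with $r$ inequalities.

**Theorem 5.1.** *There are absolute constants $c,C,N_0$ such that, for $n\ge3$, $N\ge N_0$, and $N^{-1/4}\le\epsilon\le1$,*

$$N^{c\min\{n,1/\sqrt\epsilon\}}\le m(n,N,1+\epsilon)\le N^{C\min\{n,1/\sqrt\epsilon\}}.$$

*Moreover, for some data and some law-invariant coherent measure with uncertainty set $\mathcal U$, every semidefinite formulation of a set between $\mathcal U$ and $(1+\epsilon)\mathcal U$ has size at least $N^{c\min\{n,1/\sqrt\epsilon\}}$.*

The proof occupies §§5.1 and 5.2.

### 5.1. Upper Bounds

We use the following theorem of Bronshtein (1976). For $0<\eta\le1$, the concave functions on $[\frac12,1]$ whose absolute values and Lipschitz constants are at most $4$ can be partitioned into at most $\exp(C/\sqrt\eta)$ classes of diameter at most $\eta$ in the supremum norm.

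**Lemma 5.1.** *For $0<\epsilon\le1$, every solid family has at most $N^{C/\sqrt\epsilon}$ members $g_i$ such that each of its members lies below some $(1+\epsilon)g_i$. The same holds within the symmetric profiles.*

**Proof.** Extend a nonzero profile $f$ piecewise linearly to $[0,N]$, and scale it so that $f(N/2)=1$. For $k=1,\dots,\lceil\log_2N\rceil$, put $t_k=N2^{-k}$ and $\varphi_k(x)=f(xt_k)/f(t_k)$ on $[\frac12,1]$. Concavity and nonnegativity give $\frac12\le\varphi_k\le2$. They also give $|f'(t)|\le f(t)/t$ for $t\le N/2$, so $\varphi_k$ is $4$-Lipschitz.

Record the class of each $\varphi_k$ and the integer $\lfloor\eta^{-1}\ln f(t_k)\rfloor$. Do the same for $f(N-\cdot)$. The first integer is $0$, and consecutive integers differ by at most $1+1/\eta$. There are thus at most $N^{C/\sqrt\eta}$ records.

Two profiles with the same record have logarithms within $3\eta$ of each other on $[1,N-1]$. Choose $\eta$ with $e^{6\eta}=1+\epsilon$, and choose one profile $g$ for each record that occurs, symmetric if possible. Every nonzero profile $f$ then satisfies $\lambda g\le f\le(1+\epsilon)\lambda g$ for some chosen $g$ and some $\lambda>0$. If $f$ is in the solid family, so is $\lambda g$. It therefore suffices to take the largest multiple of each $g$ that lies in the family. □

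The list of generators depends only on $N$ and $\epsilon$. The last step is the scaling procedure of Bertsimas and Brown, applied to each generator on the list.

**Lemma 5.2.** *For $0<\epsilon\le1$, we have $m(n,N,1+\epsilon)\le(1+4N/\epsilon)^n$ and $m^{\rm sym}(n,N,1+\epsilon)\le(1+4/\epsilon)^n$.*

**Proof.** By (3), $f(N-\cdot)\le Nf$ for every profile. Hence $\mathcal B=\mathcal W\cap(-\mathcal W)$ satisfies

$$\mathcal B\subseteq\mathcal W\subseteq N\mathcal B.\tag{10}$$

Take a maximal $(\epsilon/2)$-separated set $V\subseteq\mathcal W$ in the norm with unit ball $\mathcal B$. Comparing volumes in the span of $\mathcal W$ gives $|V|\le(1+4N/\epsilon)^n$. Maximality gives $\mathcal W\subseteq V+(\epsilon/2)\mathcal W$, and so $h_{\mathcal W}\le(1+\epsilon)h_V$. Choose one inscribed permutohull containing each point of $V$. In the symmetric class, $\mathcal B=\mathcal W$. □

These two lemmas prove the upper bound in Theorem 5.1.

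### 5.2. Lower Bounds

We use a counting argument, in the spirit of Rothvoß (2013) and Briët et al. (2015). Two facts are needed. First, half-spaces of $\mathbb R^d$ cut at most $(M+1)^{d+1}$ subsets out of $M$ points, by the Sauer–Shelah lemma. Second, consider a family of sets defined by one existential formula over the reals, with real parameters. Its VC dimension is bounded by a fixed polynomial in the number of variables and parameters, the number of polynomial inequalities, and their degree (Goldberg and Jerrum 1995, §2).

**Lemma 5.3.** *In the setting of Lemma 4.1, let $\Omega$ be a set of $M$ words. Suppose that the $\mathbf z^\omega$, $\omega\in\Omega$, are unit vectors spanning at most $d$ dimensions, with pairwise inner products at most $\beta$. Let $\kappa\ge1$ satisfy $\beta+3\eta<1/\kappa$. Then*

$$m(3B,N,\kappa)\ge\frac M{(d+1)\log_2(M+1)}.$$

*Moreover, for some law-invariant coherent uncertainty set $\mathcal U$, every semidefinite formulation of a set between $\mathcal U$ and $\kappa\mathcal U$ has size at least $M^c-3B$.*

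**Proof.** For $S\subseteq\Omega$, let

$$\mathcal U_S=\operatorname{conv}\Big(\{\mathbf 0\}\cup\bigcup_{\omega\in S}P(f_\omega)\Big).$$

This is the uncertainty set of a maximum of distortion measures, so it is its own core. By (8), $h_{\mathcal U_S}(\mathbf x_\omega)$ is at least $1-\eta$ for $\omega\in S$ and at most $\beta+\eta$ for $\omega\in\Omega\setminus S$.

Suppose that $g_1,\dots,g_m$ is a $\kappa$-cover for $\mathcal U_S$. Since $(1-\eta)/\kappa-\eta>\beta+\eta$, inequality (7) yields

$$S=\bigcup_{i=1}^m\{\omega\in\Omega:s\nabla g_i'\mathbf z^\omega>\beta+\eta\}.$$

If every $S$ has such a cover, then $2^M\le(M+1)^{(d+1)m}$. This proves the first claim.

Next, let $\mathbf y_\omega$ maximize $\mathbf x_\omega'\mathbf y$ over $P(f_\omega)$. Since $1-\eta>\kappa(\beta+\eta)$, a set between $\mathcal U_S$ and $\kappa\mathcal U_S$ contains $\mathbf y_\omega$ exactly when $\omega\in S$. If size $r$ sufficed for every $S$, formulations of size $r$ would shatter $M$ points.

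Such a formulation needs at most $r^2$ auxiliary variables. Positive semidefiniteness is expressed by sign conditions on the $r$ coefficients of the characteristic polynomial, which have degree at most $2r$ in the variables and parameters. The VC bound therefore gives $M\le(r+3B)^C$. □

We need two families of words, one for factors near $1$ and one for large factors.

**Proof of the lower bounds in Theorem 5.1.** *Case 1: $\epsilon\le1/64$.* Put

$$B=\min\{\lfloor n/3\rfloor,\lfloor1/(8\sqrt\epsilon)\rfloor\},\qquad K=\lfloor(\log_2N)/16\rfloor,\qquad T=2^K.$$

Regard a word as a binary matrix $(\omega_{k,b})$ with $K$ rows and $B$ columns. Its $b$th piece consists, for each $k=1,\dots,K$, of $4^k$ copies of

$$2^{-k}\Big(2-\frac{b-\omega_{k,b}}B\Big).$$

For every word, these values are nonincreasing in the lexicographic order of $(k,b)$. Thus the sorted vectors $\mathbf z^\omega$ span at most $KB$ dimensions, and $B^2\|\mathbf z^\omega-\mathbf z^\pi\|_2^2$ is the Hamming distance between $\omega$ and $\pi$. Also, $\|\mathbf z^\omega\|_2^2$ is a multiple of $B^{-2}$ lying in $[KB,4KB]$.

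Greedy selection and Hoeffding's inequality give at least $e^{KB/8}$ words at pairwise Hamming distance at least $KB/4$. Among them, some $M\ge e^{KB/8}/(4KB^3)$ have vectors of equal norm. Divide all pieces by this norm. The resulting unit vectors have squared distances at least $1/(16B^2)$, so we may take $\beta=1-1/(32B^2)$.

The pieces have at most $2B8^K\le N$ entries in total, each at most $1$. Since $B^4\le\sqrt N/4096$,

$$\eta\le\frac{4B^2\,256^K}N\le\frac{4B^2}{\sqrt N}\le\frac1{1024B^2}.$$

As $\epsilon\le1/(64B^2)$, we have $\beta+3\eta<1/(1+\epsilon)$. For $N\ge N_0$, both bounds of Lemma 5.3 are at least $e^{cKB}$, as required.

*Case 2: $\epsilon>1/64$.* We show more generally that, for $\kappa\ge2$ and $N\ge N_0(\kappa)$, both bounds of Lemma 5.3 can be made at least $N^{c/\kappa^2}$ with $B=1$. Taking $\kappa=2$ then finishes the proof.

Let $\mathbf u_i$ consist of $4^i$ entries equal to $2^{-i}$, followed by zeros. Then $\mathbf u_i'\mathbf u_l=2^{-|i-l|}$. Put $L=\lceil14\kappa\rceil$ and $K=\lfloor(\log_2N)/(48L)\rfloor$. Consider

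$$\mathbf z=\sum_{k=0}^{K-1}\mathbf u_{2Lk+\chi_k},$$

where the $\chi_k$ are independent and uniform on $\{1,\dots,L\}$. This vector is nonincreasing, and $\|\mathbf z\|_2^2\ge K$.

In the inner product of two independent copies, the terms with different $k$ sum to at most $K2^{1-L}\le K/L$. The $K$ terms with equal $k$ are independent, lie in $[0,1]$, and have mean at most $3/L$. By Chernoff's bound, their sum exceeds $6K/L$ with probability at most $e^{-K/L}$.

A union bound gives $M=\lfloor e^{K/(2L)}\rfloor$ vectors whose normalized pairwise inner products are at most $\beta=7/L\le1/(2\kappa)$. They span at most $2LK$ dimensions. Use their normalizations as the pieces, with $T=M$. Both $M$ and the number of nonzero entries in each piece are at most $4^{2LK}$, so $\eta\le4^{12LK}/N\le N^{-1/2}$. Lemma 5.3 thus applies for large $N$, and $\ln M\ge c\kappa^{-2}\ln N$. □

### 5.3. Planar Data, Large Factors, and Norms

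The restriction $n\ge3$ in Theorem 5.1 is necessary. In those dimensions, a large constant factor reduces the exponent but never to zero.

**Theorem 5.2.** *(a) For fixed $\kappa>1$, we have $m(2,N,\kappa)=\Theta(\log N)$, with constants depending on $\kappa$.*

*(b) For $n\ge3$, $\kappa\ge2$, and $N\ge N_0(\kappa)$,*

$$N^{c/\kappa^2}\le m(n,N,\kappa)\le N^{C(\ln\kappa)/\kappa^2}.$$

**Proof.** (a) The average of a $\kappa$-cover of size $m$ is $m\kappa$-largest. Proposition 4.1 therefore gives the lower bound.

For the upper bound, we may assume that $\mathcal W$ is two-dimensional. Take the basis given by (5) for $\mathcal B=\mathcal W\cap(-\mathcal W)$ as coordinate vectors. By (10), the gauge $G$ of $\mathcal W$ lies between $1/N$ and $2$ on the boundary of $[-1,1]^2$. It is convex along each side. The boundary thus splits into $O(1+\log N/\log\kappa)$ segments, on each of which $G$ varies by a factor at most $\kappa$.

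If $\mathbf a$ lies on a segment with endpoints $\mathbf b$ and $\mathbf c$, then $\mathbf a/G(\mathbf a)$ is a nonnegative combination of $\mathbf b/G(\mathbf b)$ and $\mathbf c/G(\mathbf c)$ with total weight at most $\kappa$. One inscribed permutohull for each normalized endpoint therefore gives a $\kappa$-cover.

(b) The lower bound is Case 2 above. For $\kappa<9$, the upper bound follows from Lemma 5.1. For $\kappa\ge9$, we give a direct argument whose count parallels that of Barvinok (2014) for symmetric convex bodies.

Use the $d$ windows of Lemma 4.2, and put $t=\lfloor\kappa/9\rfloor$ and $r=\lceil d/t^2\rceil$. Select the profile $f^*$ associated with all windows. For each set $I$ of $r$ windows, select $f_I$, together with one $f\in\mathcal F$ for each attained value of

$$\big(\lfloor\gamma_k(f)/\gamma_k(f_I)\rfloor\big)_{k\in I}.$$

These integer vectors have sum at most $r$, so there are at most $4^r$ of them. We have selected at most $1+\binom dr(4^r+1)$ profiles, which is at most $N^{C(\ln\kappa)/\kappa^2}$ for large $N$.

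Given $f\in\mathcal F$, at most $d/t\le tr$ windows satisfy $\gamma_k(f)>t\gamma_k(f^*)$. Cover them by $t$ sets $I$ of size $r$. On each such $I$, we have $\gamma_k(f)\le\gamma_k(g_I+f_I)$, where $g_I$ is the selected profile with the same integer vector as $f$. By Lemma 4.2(b),

$$f\le e\Big(tf^*+\sum_I(g_I+f_I)\Big).$$

The total weight on the right is $3et\le\kappa$. □

Finally, we translate the results into the language of norms. A norm on $\mathbb R^H$ is *symmetric* if it is invariant under permutations and sign changes. It is *ordered* if it equals $\sum_iv_i|\mathbf y|_{[i]}$ with $v_1\ge\dots\ge v_H\ge0$.

**Corollary 5.1.** *Let $H\ge2$. Every symmetric norm on $\mathbb R^H$ is within a factor $\sum_{j=1}^H(\sqrt j-\sqrt{j-1})^2$ of an ordered norm, and this factor is best possible. For $0<\epsilon\le1$, it is within a factor $1+\epsilon$ of a maximum of $H^{C/\sqrt\epsilon}$ ordered norms. For large $H$ and $H^{-1/4}\le\epsilon\le1$, some symmetric norms require $H^{c/\sqrt\epsilon}$ of them.*

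**Proof.** Identify $\mathbf v$ with the symmetric profile on $\{0,\dots,2H\}$ whose first $H$ increments are $\mathbf v$. The ordered norms below a given symmetric norm, together with zero, form a solid family whose maximum is that norm. The upper bounds follow from the proof of Theorem 3.1 and from Lemma 5.1.

For sharpness of the first bound, take the norm $\max_jj^{-1/2}\sum_{i\le j}|\mathbf y|_{[i]}$. It equals $\sqrt j$ on indicators of $j$-element sets, so an ordered norm above it has $v_1+\dots+v_j\ge\sqrt j$. At the vector $(\sqrt j-\sqrt{j-1})_j$, which has norm $1$, that ordered norm is at least the stated sum.

For the last claim, take the vectors of §5.2 with $N=H$ and $n$ large. For nonempty $S\subseteq\Omega$, the norm $\max_{\omega\in S}\sum_iz_i^\omega|\mathbf y|_{[i]}$ equals $1$ at $\mathbf z^\pi$ for $\pi\in S$, and it is at most $\beta$ there for $\pi\notin S$. Ordered norms are linear on these vectors, so the half-space count in Lemma 5.3 applies. □

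## 6. Conclusions

A largest inscribed permutohull need not exist, but sorting produces one that is largest up to the optimal worst-case factor $C_N$. Within the centrally symmetric class, the dimension alone bounds both the factor and the size of a cover. In the full class, a logarithmic loss occurs in the plane, and in three dimensions any constant factor can require polynomially many distortion constraints.

Three questions are left open.

1. *The remaining constants.* We have not determined the leading constant of $\kappa(2,N)$, or how $\kappa(n,N)/\ln N$ moves from $\frac14$ to $\frac12$ when $n$ is proportional to $\log N$.

2. *Large factors.* The exponents in Theorem 5.2(b) differ by a factor of order $\ln\kappa$.

3. *Individual instances.* Our bounds concern the worst case. The complexity of computing the best factor for given data and a given polytope is not addressed here.
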